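# Near-Minimal Neural Network Repair without Side Effects: Depth Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu and Li repair a linear region of a ReLU network by computing an optimal affine patch and fading it out with three hidden layers. They state that the result is sound, local and minimal, and that correct neighboring regions stay correct. We show that the last guarantee fails and that no small shallow network can restore it. We construct a network with $m$ inputs and two linear regions, one of them buggy, for which every repair with $D$ hidden layers needs at least $D(2^{(m-1)/(2D)}-1)$ neurons. The repair may use arbitrary real weights and may exceed the minimal change by any prescribed factor.

We then show that depth suffices. Every single-region instance has a repair with all four guarantees whose overhead is polynomial in the number of outputs and constraints, and independent of the coefficients. The same holds for several regions if minimality is relaxed by any factor greater than one. Without that relaxation, two regions already force weights of exponential total algebraic degree, at every depth.

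## 1 Introduction

A trained deep neural network (DNN) may turn out to violate its specification on part of its input space. A repair should remove the violation, change the network's function little, and create no new violations. We ask how large a network must be to do all three. Earlier work bearing on this question falls into three groups.

1. *Weight editing.* Goldberger et al. [6], Sotoudeh and Thakur [15] and Tao et al. [16] compute provable repairs by changing weights. The changes act globally, and the method of [15] gives up continuity.

2. *Local patches.* The method REASSURE of Fu and Li [5] finds an affine patch by linear programming and switches it off near the boundary of the buggy region. Its Theorem 3 states that this never breaks a correct region. Bakhori et al. [2] train corrections that vanish outside a chosen region, but their method need not find a successful one.

3. *Size of ReLU networks.* Telgarsky [17] and Yarotsky [18] prove depth lower bounds by counting linear pieces. Closest to our lower bound, Krishnan and Mossel [9] show that exactly computing $2^n$ rationally independent values on the Boolean cube requires $\text{width}^{\text{depth}}=\Omega(2^n)$. For upper bounds, Yarotsky's multiplier has a size that grows with the accuracy. Kolman, Koreček and Tiwary [8], and the concurrent works they describe, simulate algorithms exactly on integer data of bounded length.

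These lower bounds concern a prescribed function, whereas a repair can be chosen in many ways. These upper bounds depend on numerical precision, whereas the overhead claimed in [5] does not.

We study the cost of switching a patch off continuously. The key observation is that *a convex specification can dictate the direction in which the patch must shrink, with a different direction at each vertex of the region*. Table 1 summarizes the consequences.

| | Buggy regions | Hidden layers | Change | Cost |
|---|---|---|---|---|
| Claimed in [5] | one | $3$ | $\varepsilon^*$ | $O(\lvert I\rvert+n)$ neurons |
| Theorem 1 | one | $D$ | $C\varepsilon^*$, any $C$ | at least $D(2^{(m-1)/(2D)}-1)$ neurons |
| Theorem 2 | one | polynomial | $\varepsilon^*$ | $O(\lvert I\rvert+(n+k)^7)$ neurons |
| Theorem 2 | several | polynomial | $C\varepsilon^*$, any $C>1$ | the same, per region |
| Theorem 3 | two | any | $\varepsilon^*$ | weights of total degree $2^{\Omega(m)}$ |

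*Table 1. There are $m$ inputs and $n$ outputs. A region has $\lvert I\rvert$ constraints and the specification has $k$. The optimal affine patches have change $\varepsilon^*$.*

Our contributions are as follows.

- We prove an unconditional exponential lower bound for near-minimal repair at bounded depth. It refutes Theorem 3 of [5] and excludes every shallow replacement of polynomial size.
- We construct a deep *fade network* whose size is independent of its coefficients and accuracy. It restores the guarantees of [5] for a single region.
- We identify an algebraic obstruction, valid at every depth, to joining two optimal patches without any loss.

## 2 Background

### 2.1 Deep Neural Networks

Let $\sigma(x)=\max(x,0)$. Each neuron applies $\sigma$ to an affine function of the input and all earlier layers. The outputs are affine functions of the input and all neurons. Weights are arbitrary real numbers.

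Norms are $\ell_\infty$ unless marked otherwise, and logarithms have base two. For $b\ge0$, let $\operatorname{clip}(x,b)=\max(-b,\min(x,b))$, applied coordinatewise.

### 2.2 Linear Regions and Specifications

Let $f:X\to\mathbb R^n$ be a ReLU DNN on a polytope $X\subset\mathbb R^m$. A linear region is a closed polytope on which $f$ follows one activation pattern. The specification is a nonempty polyhedron
$$\Phi_{out}=\{y: a_i\cdot y\le b_i,\ i=1,\dots,k\}.$$
A region is *correct* if $f$ maps it into $\Phi_{out}$, and *buggy* otherwise.

For a region $\mathcal A=\{x\in X:\ell_i(x)\le0,\ i\in I\}$, the support network of [5] computes
$$g_{\mathcal A}(x)=\sigma\Big(1-\gamma\sum_{i\in I}\sigma(\ell_i(x))\Big).$$
It equals $1$ on $\mathcal A$, and its support shrinks to $\mathcal A$ as $\gamma\to\infty$.

### 2.3 Problem Definition and Repair Desiderata

Let $\mathcal A_1,\dots,\mathcal A_L$ be buggy regions. For each, let $p_l$ be an affine map that minimizes $\max_{\mathcal A_l}\|p_l\|$ subject to $f+p_l\in\Phi_{out}$ on $\mathcal A_l$. Put $\varepsilon^*=\max_l\max_{\mathcal A_l}\|p_l\|$.

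**Definition 1.** For $C\ge1$, a *$C$-repair* is a ReLU DNN $\widehat f$ with four properties.

- **Soundness:** $\widehat f(\mathcal A_l)\subseteq\Phi_{out}$ for all $l$.
- **Limited side effect:** $\widehat f$ maps every correct region of $f$ into $\Phi_{out}$.
- **Locality:** $\widehat f=f$ on every region that meets no $\mathcal A_l$.
- **$C$-minimality:** $\max_X\|\widehat f-f\|\le C\varepsilon^*$.

For one region with patch $p$, REASSURE adds to $f$ the network
$$h=\sigma(p+Kg_{\mathcal A}-K)-\sigma(-p+Kg_{\mathcal A}-K),\qquad K\ge\max_X\|p\|. \tag{1}$$
Theorems 1, 3 and 4 of [5] and their proofs assert that $f+h$ is a $1$-repair for large $\gamma$.

## 3 Our Approach

We first describe the obstruction, and then the network that overcomes it.

### 3.1 Running Example

On $X=[\frac12,1]\times[-1,1]$, let $f(u,t)=(u,\sigma(t),\sigma(-t),0,0,\sigma(t))$. Name the outputs $(y,y^+,y^-,z_0,z_1,w)$, and require
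$$\tfrac12z_0\le z_1\le z_0,\qquad \tfrac12(1-z_0)\le y-z_1\le1-z_0,$$
$$0\le y^+\le z_0\le1-y^-\le1,\qquad -1\le w\le0.$$

The region $t\le0$ is correct. The region $t\ge0$ is repaired by $p=(0,0,0,1,u,-t)$. This patch is optimal because $w$ must change by at least $1$ at $t=1$.

Formula (1) moves every coordinate of $p$ toward zero by the same amount $K(1-g_{\mathcal A})$. For every $\gamma\ge1$, this amount equals $\frac12$ at some point with $u=\frac12$ and $t<0$. There $(z_0,z_1)=(\frac12,0)$, which violates the first constraint.

The proof in [5] treats $p$ as a scalar in its cases (c) and (d). With several outputs, one coordinate of $h$ can vanish before the others.

### 3.2 Specifications That Force a Direction

For a polytope $Q\subseteq[-1,1]^q$, let $\widehat Q=\{(\lambda,\lambda u):\lambda\ge0,\ u\in Q\}$, with coordinates indexed from $0$. Define
$$X=Q\times[-1,1],\qquad \iota(u,t)=(u,\sigma(t),\sigma(-t)),$$
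$$G(Q)=\{(u,t^+,t^-,z):\ z\in\widehat Q,\ \ (1,u)-z\in\widehat Q,\ \ 0\le t^+\le z_0\le1-t^-\le1\}.$$

The condition $(\iota(u,t),z)\in G(Q)$ is met by $z=0$ when $t\le0$, and by $z=(1,u)$ when $t\ge0$. These values are forced at $t=-1$ and $t=1$ respectively. If $u$ lies in a face $F$ of $Q$, then $z\in\widehat F$, because both summands of a point in a face of a cone lie in that face.

Our hard instance uses a deformed cube in the style of Klee and Minty [7]. Given $d\ge1$ and $C\ge1$, put
$$\theta=2^{-2^{d+2}},\qquad \theta_i=\theta^{2^{i-1}},\qquad M=C\theta^{-2^d},$$
$$Q=\{u\in\mathbb R^d:\ \theta_iu_{i-1}\le u_i\le u_{i-1},\ i=1,\dots,d\},\qquad u_0=1.$$
The instance is
$$f(u,t)=(M\iota(u,t),\,0,\,\sigma(t)),\qquad \Phi_{out}=\{(M\xi,z,w):(\xi,z)\in G(Q),\ -1\le w\le0\}. \tag{2}$$

Here $m=d+1$, $n=2d+4$ and $k=4d+6$. The region $\mathcal C=Q\times[-1,0]$ is correct. The region $\mathcal A=Q\times[0,1]$ has the affine patch $(0,(1,u),-t)$, of change $1$. The last output shows that no function repairs it with a smaller change, so $\varepsilon^*=1$.

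### 3.3 Fade Networks

Multiplying a patch $v$ by $1-t$ would shrink it in the right direction, but this product is not piecewise linear. We use the following substitute.

**Lemma 1 (Fade network).** *Let $a_1,\dots,a_N$ span $\mathbb R^n$, let $U\subset\mathbb R^n$ be bounded, and let $\eta>0$. There is a ReLU DNN $B$ with $O(N^7)$ neurons such that, for all $v\in U$ and $t\in[0,1]$, we have $B(v,0)=v$, $B(v,1)=0$, and*
$$a\cdot B(v,t)\le\max(a\cdot v,\ \eta)\qquad\text{for all }a\in\{\pm a_1,\dots,\pm a_N\}. \tag{3}$$
*The constant in the size bound is absolute.*

The network moves $v$ in a direction that increases none of the numbers $|a_i\cdot v|$, until one more of them is nearly zero. Stopping there would require division by an input-dependent determinant. Instead, the network keeps moving and runs all remaining stages so fast that they finish before it overshoots.

We write $\operatorname{mix}(y,c,t)=c+B(y-c,t)$, taking the $a_i$ to be the constraint normals and the coordinate vectors. This is a path from $y$ to $c$. By (3), it preserves every constraint that $y$ satisfies and that $c$ satisfies with slack $\eta$.

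### 3.4 Single-Region Repairs

Let $c_0$ lie in the relative interior of $\Phi_{out}$, and let $\pi$ be the orthogonal projection onto its affine hull. For small $\lambda,\zeta>0$, define
$$\begin{aligned}
c&=(1-\lambda)\pi(f)+\lambda c_0,& \nu&=\textstyle\sum_{i=1}^k\sigma(a_i\cdot f-b_i),\\
y_1&=\operatorname{mix}\big(f+p,\ c,\ \sigma(1-\nu/\zeta)\big),& y_2&=\operatorname{mix}(f,\ y_1,\ g_{\mathcal A}),\\
\widehat f&=f+\operatorname{clip}(y_2-f,\ \varepsilon^*).
\end{aligned} \tag{4}$$
The first mix creates slack wherever $f$ is already correct. The second uses that slack to switch the patch off.

### 3.5 Multi-Region Repairs

When $C>1$, we can move each patched output slightly inward. Put $c_l=(1-\lambda)\pi(f+p_l)+\lambda c_0$ and
$$y_0=f,\qquad y_l=\operatorname{mix}(y_{l-1},c_l,g_{\mathcal A_l}),\qquad \widehat f=f+\operatorname{clip}(y_L-f,\ C\varepsilon^*). \tag{5}$$

When $C=1$, there may be no room to move. Fix $\alpha\in\mathbb R^3$. Let $Q_\alpha\subseteq[-1,1]^{6d+3}$ consist of the points $u=(\beta,v,w)$ satisfying
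$$|w_{ri}|\le\beta_{ri},\qquad |v_r-w_{ri}|\le1-\beta_{ri}\qquad(1\le r\le3,\ 1\le i\le d),$$
$$\alpha\cdot v\le\sum_{r,i}2^{i-1}w_{ri}.$$
The first line is McCormick's relaxation [11] of $w_{ri}=\beta_{ri}v_r$. Our two-region instance is
$$f=(\iota+\mathbf 1,\ \iota-\mathbf 1,\ 0),\qquad \Phi_{out}=\{(\xi,\xi,z):(\xi,z)\in G(Q_\alpha)\}. \tag{6}$$

All of $m,n,k,|I|$ are $O(d)$. The regions $t\ge0$ and $t\le0$ have the affine patches $(-\mathbf 1,\mathbf 1,(1,u))$ and $(-\mathbf 1,\mathbf 1,0)$. The first two output blocks differ by $2$ in each coordinate, so both patches are optimal and $\varepsilon^*=1$.

## 4 Theoretical Guarantees

All proofs are in the Appendix.

### 4.1 Depth Is Necessary

**Theorem 1.** *Every $C$-repair of instance (2) with hidden layers of sizes $s_1,\dots,s_D$ satisfies*
$$\prod_{l=1}^D(1+s_l)\ge2^{d/2},\qquad\text{and hence}\qquad \sum_ls_l\ge D\big(2^{d/(2D)}-1\big).$$
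*On the other hand, a patch with $d+1$ layers of one neuron each gives a $1$-repair.*

Thus polynomial overhead requires depth $\Omega(m/\log m)$. For linear overhead on this instance, depth $\Theta(m)$ is necessary and sufficient.

**Corollary 1.** *For $C=3$ and all large $d$, REASSURE breaks the correct region of instance (2), for every optimal affine patch and every $\gamma>0$.*

### 4.2 Depth Is Sufficient

**Theorem 2.** *Every single-region instance has a $1$-repair that adds $O(|I|+(n+k)^7)$ neurons to $f$. For every $C>1$, every multi-region instance has a $C$-repair with the same overhead per region, independently of $C$. In both cases, $f(x)\in\Phi_{out}$ implies $\widehat f(x)\in\Phi_{out}$ for every $x\in X$.*

### 4.3 Lossless Repair of Two Regions

**Theorem 3.** *Let $\alpha_1,\alpha_2,\alpha_3$ be algebraically independent over $\mathbb Q$. Instance (6) has $1$-repairs with weights in the field of rational functions $\mathbb Q(\alpha)$. In every such repair, of any depth, the degrees of the denominators of the weights sum to at least $2^d$.*

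Consider a method that reads its weights from basic solutions of polynomial-size linear programs, whose coefficients have polynomial degree in the data. By Cramer's rule, these weights have polynomial degree. Such a method therefore needs $2^{\Omega(d)}$ weights for a $1$-repair of (6).

## 5 Discussion

### 5.1 Parameter Overhead

As in [5], we count neurons without charging for the length of the numbers involved. Three limits of the results should be noted.

First, instance (2) has doubly exponential coefficients, as do the lower bounds for interior point methods in [1]. When $C$ is a fixed power of two, its nonzero coefficients are signed powers of two with $O(d)$-bit exponents. The instance is thus short in floating-point notation and long in binary. We do not prove a comparable bound for integer coefficients of polynomial length.

Second, Theorem 2 bounds size only. Its weights can be very large, and we claim no running time. The best depth for polynomial-size repair of general instances remains open between $\Omega(m/\log m)$ and our polynomial bound.

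Third, Theorem 3 bounds degree. It does not exclude a small network with weights of very high degree, or with weights outside $\mathbb Q(\alpha)$.

### 5.2 General Piecewise Linear Networks

Constructions (4) and (5) access $f$ only through its outputs, so they also apply to convolutional networks with pooling. Theorem 1 extends, up to a constant factor in the number of neurons, to continuous piecewise linear activations with a bounded number of pieces. Each is an affine function plus a bounded linear combination of ReLUs.

Two hidden layers represent every continuous piecewise linear function [3]. Shallow repairs therefore exist, and the obstruction is their size.

## 6 Conclusion

An optimal affine patch can be easy to find and expensive to attach continuously. At bounded depth, keeping one neighbor correct can cost exponentially many neurons, whatever approximation factor is allowed. With enough depth, a polynomial number always suffices for one region. It remains open whether lossless multi-region repair has polynomial size with unrestricted real weights.

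## Appendix: Proofs of Theorems

### A.1 Depth Is Necessary

Part (a) of the next lemma is the standard count of [17]. Part (b) is a variant of Goemans's lemma on subset sums (see [13]).

**Lemma 2.** *Let a network have hidden layer sizes $s_1,\dots,s_D$, and put $R=\prod_l(1+s_l)$.*

*(a) Every segment splits into at most $R$ intervals, each with a constant activation pattern on its interior.*

*(b) Fix one input and one output. Over all activation patterns, the logarithms of the absolute values of the nonzero slopes between them are covered by $R$ intervals of length $R^2$.*

*Proof.* For (a), layer $l$ splits each existing interval at no more than $s_l$ points.

For (b), a path from the input to the output visits at most one neuron per layer, so there are at most $R$ paths. A slope is the sum, over active paths, of the product of the weights on the path. All slopes are therefore subset sums of $R$ fixed reals.

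Suppose the covering fails. Choosing greedily from the largest gives nonzero slopes $x_0,\dots,x_R$ with $|x_{i+1}|<2^{-R^2}|x_i|$. Their $R+1$ incidence vectors lie in $\{0,1\}^R$. By Cramer's rule, these satisfy a nontrivial integer relation with coefficients of absolute value at most $R!$. The slopes satisfy the same relation. Its first nonzero term exceeds all later terms together, since $R\cdot R!<2^{R^2}$. This is a contradiction. ∎

**Proof of Theorem 1.** Let $\widehat f=(M\xi,z,w)$ be a $C$-repair, and suppose that $R<2^{d/2}$. Put $\eta=C/M=\theta^{2^d}$. Throughout $X$,
$$(\xi,z)\in G(Q),\qquad \|\xi-\iota(u,t)\|\le\eta.$$

Fix $j\in\{0,\dots,2^d-1\}$, with binary expansion $j=\sum_ie_i2^{i-1}$. Let $u$ be the vertex of $Q$ given by $u_i=\theta_i^{e_i}u_{i-1}$. We examine the segment $\{u\}\times[-1,1]$.

For each $i$, one of the functionals $\pm(z_i-\theta_i^{e_i}z_{i-1})$ is nonnegative on $\widehat Q$. Call it $\varphi_i$. It vanishes at $(1,u)$. If $u'$ is the first block of $\xi$, then both $z$ and $(1,u')-z$ lie in $\widehat Q$. Hence
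$$0\le\varphi_i(z)\le\varphi_i(1,u')\le2\eta.$$
Since $\theta_i\le1$, telescoping gives $|z_d-\theta^jz_0|\le2d\eta$ on the whole segment.

We have $z_0\le\eta$ at $t=-1$ and $z_0\ge1-\eta$ at $t=1$. By Lemma 2(a), $z_0$ increases by at least $1/(2R)$ on some interval with a constant pattern. On that interval,
$$\left|\frac{\partial_tz_d}{\partial_tz_0}-\theta^j\right|\le8dR\eta\le\tfrac12\theta^j,$$
where we used $16d\,2^{d/2}\le1/\theta$. The logarithm of this ratio is thus within $1$ of $-j2^{d+2}$.

As $j$ varies, we obtain $2^d$ logarithms at mutual distance at least $2^{d+2}-2\ge2^{d+1}$. Apply Lemma 2(b) to the input $t$ and each of the outputs $z_0,z_d$. It covers these logarithms by $R^2$ intervals of length $2R^2<2^{d+1}$. Each interval contains at most one of them, so $R^2\ge2^d$, a contradiction. The bound on $\sum_ls_l$ follows from the arithmetic–geometric mean inequality.

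For the upper bound, use the patch $(0,z,-z_0)$, where
$$z_0=\sigma(t),\qquad z_i=\max(\theta_iz_{i-1},\ z_{i-1}+u_i-u_{i-1}).$$
Each $z_i$ costs one neuron. The two cone constraints at index $i$ require
$$z_i\in[\theta_iz_{i-1},\ z_{i-1}]\ \cap\ [z_{i-1}+u_i-u_{i-1},\ \ u_i-\theta_i(u_{i-1}-z_{i-1})].$$
If $u\in Q$ and $0\le z_{i-1}\le u_{i-1}$, both left endpoints are at most both right endpoints. Our choice is therefore feasible, and it gives $0\le z_i\le u_i$, which continues the induction. The constraints on $z_0$ and $w$ hold as well, and the change is $1$. Locality is vacuous because both regions meet $\mathcal A$. ∎

**Proof of Corollary 1.** An optimal patch has $\|p\|\le1$ on $\mathcal A$. The identity $p(u,-t)=2p(u,0)-p(u,t)$ gives $\|p\|\le3$ on $X$, and (1) gives $\|h\|\le\|p\|$. Thus $f+h$ is sound, local and $3$-minimal. It has three hidden layers and $O(d)$ neurons. For large $d$, Theorem 1 shows that it lacks the remaining property. ∎

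### A.2 Construction of Fade Networks

By scaling, we may assume that $U=\{v:|a_i\cdot v|\le1\text{ for all }i\}$ and $\eta\le1$.

The *sign vector* of $y$ lists the signs of the numbers $a_i\cdot y$, and its *zero set* lists the indices where they vanish. We say that $y$ *conforms* to a sign vector $s$ if $\operatorname{sign}(a_i\cdot y)\in\{0,s_i\}$ for all $i$. It conforms to a vector if it conforms to that vector's sign vector.

The next lemma combines the classical search for a conforming elementary vector [14] with the Faddeev–LeVerrier recursion (compare [4]). Multiplying by bits and using shifted copies to avoid ties are known devices [8, 10].

**Lemma 3.** *For every $\delta\in(0,1]$ there are $\delta'\in(0,\delta)$ and a network $\Gamma$ with $O(N^6)$ neurons such that the following hold for $v\in U$ and $t\in[0,1]$.*

*(a) $\Gamma(v,0)=0$. The vector $\Gamma(v,t)$ conforms to $v$, and $a_i\cdot\Gamma(v,t)=0$ whenever $|a_i\cdot v|\le\delta'$.*

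*(b) If no $|a_i\cdot v|$ lies in $(\delta',\delta)$ and some $|a_i\cdot v|\ge\delta$, then $\max_i|a_i\cdot\Gamma(v,1)|\ge2$.*

*Proof.* We first write a straight-line program with three kinds of instruction: affine combinations, tests $b=[x>0]$, and products $bx$ of a test bit and a variable. These implement Boolean operations and conditional assignments. Only tests and products count toward its size.

*Step 1: projection without division.* Let $S\subseteq\{1,\dots,N\}$ be given by bits. Put $W=\sum_{i\in S}a_ia_i^T$ and $L_S=\ker W$. Define
$$Y_0=\mathrm{Id},\qquad Y_l=\tfrac1l\operatorname{tr}(WY_{l-1})\,\mathrm{Id}-WY_{l-1}\qquad(1\le l\le n).$$
In an eigenbasis of $W$, the matrix $Y_l$ is diagonal. By induction, its $r$-th entry is the $l$-th elementary symmetric polynomial of all eigenvalues except the $r$-th. Hence the first $l$ with $\operatorname{tr}(WY_l)=0$ is the rank of $W$. For this $l$, the matrix $P_S:=Y_l$ is a positive multiple of the orthogonal projector onto $L_S$.

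To compute $xP_S$ for a variable $x$, run the recursion from $x\,\mathrm{Id}$, and select $l$ using a separate run from $\mathrm{Id}$. This takes $O(N^3)$ instructions, and no test depends on $x$.

*Step 2: finding a direction.* The program has inputs $v,y,\tau$ and proceeds as follows.

1. Record the sign vector $s$ and zero set $S$ of $v$. Replace $y$ by $P_Sy$.
2. Repeat the following $n$ times. Let $T$ be the zero set of $y$. Form the candidates $\pm((a_i\cdot g)y-(a_i\cdot y)g)$ for all $i$ and all columns $g$ of $P_T$. Replace $y$ by the first nonzero candidate that conforms to $y$ and has a larger zero set, if there is one.
3. Let $T$ be the zero set of $y$. Among the columns of $\pm P_T$, let $g$ be the first that is nonzero and conforms to $s$, or let $g=0$ if there is none. Output $\tau g$.

The candidates are fixed linear combinations of the entries of $y_1P_T,\dots,y_nP_T$. Each round thus costs $O(N^4)$, and the program costs $O(N^5)$. Its output conforms to the recorded $s$ whenever $\tau\ge0$.

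We claim that $g\ne0$ if $P_Sy$ has sign vector $s\neq0$. Suppose $\dim L_T\ge2$ in some round. Then a column of $P_T$ is not parallel to $y$. In the plane they span, the vectors conforming to $y$ form a pointed cone with $y$ in its interior. Some $a_i$ with $i\notin T$ vanishes on a boundary ray of this cone, and that ray is spanned by a candidate.

So $\dim L_T$ decreases in each round until it is $1$. At that point a column of $\pm P_T$ is a positive multiple of $y$, which proves the claim.

*Step 3: choosing constants.* For any assignment of Boolean values to the tests, every variable is an affine function of the inputs. After $s$ is recorded, each test argument depends on $y$ alone. Let $\mathcal L$ be the finite set of nonconstant arguments that arise in this way.

Choose small shifts $w_0,\dots,w_n$ such that, for every $v$, some $v+w_j$ is a zero of no function in $\mathcal L$. Generic shifts have this property. Indeed, for any $\ell_0,\dots,\ell_n\in\mathcal L$, fix a nontrivial relation $\sum_jc_j\nabla\ell_j=0$. The equations $\ell_j(v+w_j)=0$ would imply $\sum_jc_j\ell_j(w_j)=0$. This excludes only finitely many hyperplanes of shift tuples.

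By compactness, there is $\kappa>0$ with
$$\max_j\min_{\ell\in\mathcal L}|\ell(v+w_j)|\ge4\kappa\qquad\text{for all }v\in U. \tag{7}$$
Decrease $\kappa$ until $4\kappa$ is at most $\delta$ and at most every positive constant test argument. Then choose a small $\delta'\le\kappa$. Let $\Lambda$ bound all variables, over all Boolean assignments and all $v\in U$, $y=v+w_j$, $\tau\in[0,1]$.

*Step 4: conversion to a network.* Replace each test $[x>0]$ by $\min(1,\sigma(x/\kappa-2))$, and each product $bx$ by $\operatorname{clip}(x,\Lambda b)$. Give each test a *flag*: the trapezoid function of $x$ that is $1$ on $[2\kappa,3\kappa]$ and $0$ outside $(\kappa,4\kappa)$.

Run one copy for each $j$, with $y=v+w_j$ and
$$\tau=\sigma(t-\text{sum of the flags of this copy}).$$
This is acyclic because no test depends on $\tau$. Let $\Gamma$ be a large positive multiple of the sum of the outputs. It has $O(N^6)$ neurons.

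For (a), consider one copy. If $t=0$ or some flag equals $1$, then $\tau=0$. The output is obtained from $\tau$ by linear combinations and clips, so it is zero.

Otherwise, all tests return Boolean values and all products are exact. The recorded sign $s_i$ is either zero or the true sign of $a_i\cdot v$, and it is zero when $|a_i\cdot v|\le2\kappa$. Once $s$ and the last set $T$ are recorded, the remaining tests have constant arguments and are evaluated correctly. The output therefore conforms to $s$, whatever $T$ is. Summing over the copies proves (a).

For (b), every copy records $S=\{i:|a_i\cdot v|\le\delta'\}$ and the true signs outside $S$, with zero flags. Take a copy that attains the maximum in (7). All its later tests are correct and have zero flags, so $\tau=1$ at $t=1$.

The projection of $v+w_j$ onto $L_S$ differs from $v$ by $O(\delta'+\|w_j\|)$, with a constant depending only on the $a_i$. If the shifts and $\delta'$ were chosen small enough relative to $\delta$, this projection has sign vector $s$. By Step 2, the copy outputs a nonzero $g$ from a finite set. Conforming vectors cannot cancel in any functional $a_i$, so a large enough multiplier gives (b). ∎

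**Proof of Lemma 1.** Let $\rho=\max_U\|v\|$. Let $m_j(v)$ be the $j$-th smallest of the numbers $|a_i\cdot v|$, with $m_0=0$. For $j=N,\dots,0$, we construct $B_j$ and $\delta_j\in(0,1]$ such that:

- (i) $B_j(v,0)=v$ on $U$, and $B_j(v,1)=0$ on all of $\mathbb R^n$.
- (ii) $B_j$ satisfies (3) for all $t\in[0,1]$ and all $v\in U$ with $m_j(v)\le\delta_j$.

Then $B=B_0$ proves the lemma.

Set $B_N(v,t)=\operatorname{clip}(v,\rho(1-t))$. Since the $a_i$ span $\mathbb R^n$, we can choose $\delta_N$ so that $m_N(v)\le\delta_N$ implies $\|a_i\|_1\|v\|\le\eta$ for all $i$. This gives (i) and (ii).

Given $B_j$, apply Lemma 3 with $\delta=\delta_j/2$, and put $\delta_{j-1}=\delta'$. Define
$$\begin{aligned}
q&=\Gamma\big(v,\ \min(1,\sigma(3t-1))\big),\\
\mu&=\text{the $j$-th smallest of the numbers }\sigma(|a_i\cdot v|-|a_i\cdot q|),\\
\phi&=\min\big(1,\ 3t,\ \sigma(2-\mu/\delta)\big),\\
y&=B_j(v-q,\phi),\\
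B_{j-1}(v,t)&=\operatorname{clip}\big(y,\ 3\rho(1-t)\big).
\end{aligned}$$
Sorting costs $O(N^2)$ neurons and $B_j$ is used once. Each of the $N$ levels therefore adds $O(N^6)$ neurons.

At $t=0$ we have $q=0$ and $\phi=0$. At $t=1$ the last clip is zero. This proves (i).

For (ii), suppose $m_{j-1}(v)\le\delta'$. Choose a set $J$ of $j-1$ indices with $|a_i\cdot v|\le\delta'$. By Lemma 3(a), $a_i\cdot q=0$ for $i\in J$. There are two cases.

*Case 1: $|a_i\cdot q|>|a_i\cdot v|$ for some $i$.* Then $i\notin J$, so $\mu\le\delta'$. Also $q\neq0$, so $t>1/3$. Hence $\phi=1$ and $y=0$.

*Case 2: there is no such $i$.* Since $q$ conforms to $v$, each $a_i\cdot(v-q)$ lies between $0$ and $a_i\cdot v$. Thus $v-q\in U$ and $\mu=m_j(v-q)$. If $\mu\ge\delta_j$, then $\phi=0$ and $y=v-q$. Otherwise, (ii) for $B_j$ gives
$$a\cdot y\le\max(a\cdot(v-q),\eta)\le\max(a\cdot v,\eta).$$

In both cases $y$ satisfies (3), and so $y\in U$. For $t\le2/3$, the last clip therefore leaves $y$ unchanged.

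For $t\ge2/3$, we show that $y=0$. If $m_j(v)\le\delta$, then $\mu\le\delta$ and $\phi=1$. Otherwise $|a_i\cdot v|>\delta$ for every $i\notin J$, and Lemma 3(b) puts us in Case 1. This proves (ii). ∎

### A.3 Depth Is Sufficient

**Proof of Theorem 2.** Let $V$ be the direction space of the affine hull of $\Phi_{out}$, and let $\Pi$ be the orthogonal projector onto $V$. Apply Lemma 1 inside $V$ to the $k$ constraint functionals and the $n$ coordinate functionals. If $V=0$, take $B=0$. Extend $B$ to $\mathbb R^n$ as
$$B(\Pi v,t)+\operatorname{clip}(v-\Pi v,\ \Lambda(1-t))$$
with $\Lambda$ large. For each successive mix, choose $U$ and $\Lambda$ to cover its inputs, which are bounded on $X$. Every mix then equals its first argument at time $0$ and its second at time $1$.

Let $\varepsilon$ be the allowed change. Call $y$ *admissible* at $x$ if $y\in\Phi_{out}$ and $\|y-f(x)\|\le\varepsilon$. Call $c$ *safe* at $x$ if:

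- $c$ lies in the affine hull of $\Phi_{out}$;
- every constraint that is nonconstant on that hull has slack at least $\eta$ at $c$;
- $\|c-f(x)\|\le\varepsilon-\eta$.

If $y$ is admissible and $c$ is safe, then $y-c\in V$. The mix stays in the affine hull, and (3) gives
$$a\cdot\operatorname{mix}(y,c,t)\le\max(a\cdot y,\ a\cdot c+\eta).$$
Hence the mix is admissible for every $t\in[0,1]$.

*One region.* Take $\varepsilon=\varepsilon^*>0$ and use (4). Choose $\lambda\in(0,1)$ with $\lambda\|c_0-f\|\le\varepsilon/2$ on $X$. Where $\nu=0$, the point $c$ is within $\varepsilon/2$ of $f$, and each of its slacks is at least $\lambda$ times that of $c_0$. By compactness, there are $\eta,\zeta>0$ such that $c$ is safe wherever $\nu\le\zeta$.

On $\mathcal A$ we have $y_2=y_1$, and $f+p$ is admissible. Either $\nu\ge\zeta$ and $y_1=f+p$, or $c$ is safe. In both cases $y_2$ is admissible.

Wherever $f(x)\in\Phi_{out}$, the point $y_1=c$ is safe and $f(x)$ is admissible. So $y_2$ is admissible there too.

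The last clip leaves admissible values unchanged and bounds the change everywhere else. Finally, $\widehat f=f$ wherever $g_{\mathcal A}=0$. For large $\gamma$, this includes all the finitely many compact regions disjoint from $\mathcal A$.

*Several regions.* Take $\varepsilon=C\varepsilon^*$ and use (5). For small $\lambda$, the point $c_l$ satisfies all the relevant inequalities strictly on $\mathcal A_l$. For small $\eta$ and large $\gamma$, it is therefore safe on the whole support of $g_{\mathcal A_l}$.

Step $l$ consequently preserves admissibility everywhere, establishes it on $\mathcal A_l$, and changes nothing outside that support. The four properties follow as before.

In both constructions, each region uses one support network, at most two fade networks and $O(n+k)$ further neurons. ∎

### A.4 Lossless Repair of Two Regions

**Proof of Theorem 3.** A change of at most $1$ forces both of the first two output blocks to equal $\iota(u,t)$. A $1$-repair thus amounts to a network $z$ with $(\iota(u,t),z(u,t))\in G(Q_\alpha)$ throughout $X$.

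*Existence.* Triangulate the two regions compatibly, without new vertices. Assign $z=(1,u)$ to the vertices with $t=1$ and $z=0$ to the others, and interpolate linearly. Convexity gives feasibility, and all pieces have coefficients in $\mathbb Q(\alpha)$. A continuous piecewise linear function on a convex polytope is a maximum of minima of its affine pieces [12]. This yields the required network.

*Lower bound.* We show that at each $j\in\{0,\dots,2^d-1\}^3$, the denominator of some weight vanishes. The product of the denominators is then a nonzero polynomial vanishing on this grid, so its degree is at least $2^d$.

Suppose no denominator vanishes at $j$. Let $\beta$ consist of the binary digits of $j_1,j_2,j_3$. Put $\omega=\alpha-j$ and $H=\omega^\perp\subset\mathbb R^3$. The points
$$u(v)=\big(\beta,\ v,\ (\beta_{ri}v_r)_{r,i}\big),\qquad v\in H\cap[-1,1]^3,$$
form a face of $Q_\alpha$. Let $\psi(v,t)\in\mathbb R^3$ be the $v$-block of $z(u(v),t)$. By Section 3.2, for these $v$ and all $t\in[-1,1]$,
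$$\psi(v,t)\in H,\qquad \psi(v,-1)=0,\qquad \psi(v,1)=v.$$

For each activation pattern, $\psi$ is affine. Its $3\times3$ coefficient matrix in $v$ has entries that are integer polynomials in the weights. These entries are therefore rational functions of $\alpha$ defined at $j$.

Cut $(H\cap[-1,1]^3)\times[-1,1]$ by finitely many planes so that the pattern is constant inside each cell. A generic segment parallel to the $t$-axis passes from the bottom to the top, crossing only two-dimensional faces of cells. Let $J_0,\dots,J_s$ be the coefficient matrices of the cells it visits.

Each $J_i$ maps $H$ into $H$. On $H$, the matrix $J_0$ is zero and $J_s$ is the identity. Consecutive affine maps agree on a plane in the three-dimensional space $H\times\mathbb R$. Hence $E_i=J_i-J_{i-1}$ has rank at most one on $H$.

Let $[\omega]$ be the matrix of the cross product with $\omega$. Its image is $H$. We have shown that
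$$\omega^TE_i[\omega]=0,\qquad \operatorname{rank}(E_i[\omega])\le1,\qquad \Big(\sum_iE_i-\mathrm{Id}\Big)[\omega]=0. \tag{8}$$
The rank condition says that all $2\times2$ minors vanish. By algebraic independence, all these equations are identities of rational functions in $\alpha$.

Fix any nonzero $e\in\mathbb R^3$. Substitute $\alpha=j+\tau e$, so that $\omega=\tau e$. Cancel the powers of $\tau$ contributed by $\omega$, and let $\tau\to0$. The constant matrices $E_i(j)$ then satisfy (8) with $e$ in place of $\omega$.

The first condition now says that $E_i(j)$ preserves every plane through the origin. It therefore preserves every line through the origin and is a multiple of the identity. The second condition forces this multiple to be zero. The third then gives $[e]=0$, a contradiction. ∎
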